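# Exact Minimax Value-Loss Certificates for Test-Time Committees in Cooperative MARL

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen committee controller can lose team value relative to a reference policy. Recent work bounds this loss by three additive certificates $R_{\max}\wedge C_k$, one for each level $k=0,1,2$ of deployment information, and states their optimality over a special class of witness games. We determine the optimal certificate over **all** finite cooperative Markov games, for every law-level information profile and every endorsement tolerance. Our certificates use the same information, never exceed the earlier ones, and satisfy $L\le\Gamma_2\le\Gamma_1\le\Gamma_0$. Each $\Gamma_k$ is the exact loss of a finite game with the observed profile. The improvement is unbounded. At level 0, the worst-case slack of the additive certificate is a factor $\Theta(n+\sqrt{nH})$ for $n$ agents and horizon $H$. At levels 1 and 2, it can be vacuous when the optimal certificate is zero. We give convergent linear programs at every level, a closed form for $\Gamma_0$ when endorsement executes the reference action, and a factor-two formula when value gaps are only bounded from above. Exact evaluation of $\Gamma_1$ and $\Gamma_2$ is #P-hard.

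## 1 Introduction

An agreement-gated committee builds a joint action one agent at a time. It executes an endorsed coordinate when its advisors agree and a fallback when they do not. The paper *Information-Tight Value-Loss Guarantees for Test-Time Committees in Cooperative MARL*, cited below as ITV, bounds the resulting loss $L=J(\pi^{\rm ref})-J(\pi^{\rm ctrl})$. It uses three information sets,
$$\mathcal I_0=\sigma(\mu,g),\qquad \mathcal I_1=\sigma(\mu,g,W),\qquad \mathcal I_2=\sigma(\mu,g,W,W_{\rm fb}).$$
Here $\mu$ is the occupancy law of decision points, $g$ the failure probability, $W$ the worst coordinate value gap, and $W_{\rm fb}$ the mean clipped gap of the fallback. Scale rewards to $[0,1]$, so that $R_{\max}=H$, and put $\bar\mu=nH\mu$. The main theorem of ITV (its Theorem 2) gives $L\le H\wedge C_k$, where
$$C_0=\sum_u\bar\mu(u)g(u)(H-t_u),\quad C_1=\sum_u\bar\mu(u)g(u)W(u),\quad C_2=\sum_u\bar\mu(u)g(u)W_{\rm fb}(u).\tag{1}$$
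Its optimality statement concerns games assembled from two gadgets, at endorsement tolerance zero.

**Problem.** A deployed system need not resemble those gadgets. Given an arbitrary observed profile, what is the largest loss of any game that could have produced it?

**Why additive certificates are not optimal.** The sums in (1) charge each failure separately. Failures along one trajectory, however, draw on the same bounded continuation value. A large swing also carries favorable information, because it proves that at least that much value is still available. A cap applied after summation captures neither effect fully.

**What kind of optimality this is.** The profile is the law, at each time, of the statistics recorded at the current state. It retains their joint structure across agents and forgets state names. Every certificate in (1) is a function of the profile, and ours is the smallest valid such function. Section 7 also treats certificates that may use state names.

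**Contributions.** First, we quantify the slack of the additive certificates (Propositions 1 and 2). The same examples show that $C_2$ can exceed $R_{\max}$, a question left unresolved in Remark 4 of ITV. Second, we give the exact optimum at all three levels and every tolerance (Theorem 2). The proof reduces optimization over arbitrarily large games to a recursion in one scalar. Third, we give explicit formulas (Theorems 3 and 4) and hardness results that limit how far such formulas can extend (Proposition 3).

## 2 Related Work

Table 1 compares the closest bounds by the scope of their tightness.

| Work | Information used | Scope of tightness |
|---|---|---|
| Ross & Bagnell (2010) | average disagreement rate | worst-case order in the horizon |
| Lobel & Parr (2024) | uniform transition and reward errors | exact for those two parameters |
| ITV | $\mathcal I_0,\mathcal I_1,\mathcal I_2$ | gadget class, tolerance zero |
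| **This work** | $\mathcal I_0,\mathcal I_1,\mathcal I_2$ | **exact for every profile and tolerance** |

Table 1: Scope of tightness for related value-loss bounds.

**Performance-difference bounds.** Like ITV, we use the identity of Kakade & Langford (2002) and the agent-by-agent decomposition found in Kuba et al. (2022). The model and the information sets are those of ITV. Recent trust-region analyses take the minimum of bounds suited to different horizon regimes (Qi et al., 2026). Our question is the exact worst case for a given profile.

**First-deviation bounds.** Coupling two policies until they first disagree is standard in imitation learning (Ross & Bagnell, 2010). Lobel & Parr (2024) obtain a tight simulation lemma by tracking distributional overlap. When the deviation probability is a constant $\beta$, Theorem 3 reduces to their finite-horizon expression with $\epsilon_R=\epsilon_T/2=\beta$. The theorem also covers arbitrary variation across states and times.

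**Partial identification.** Optimizing over models compatible with the data is an established approach to policy evaluation (Kallus & Zhou, 2020). Lee, Zou & Kosorok (2026) derive sharp intervals by optimizing over couplings of identified marginals. Here the couplings must also satisfy Bellman equations with prescribed value gaps.

**Techniques borrowed.** Using a promised continuation value as the state comes from dynamic contracting (Spear & Srivastava, 1987). Pricing marginal constraints is standard for constrained MDPs (Altman, 1999). Our rounding step uses a common random shift and an elementary case of the martingale coupling of Strassen (1965). The factor-two argument combines the queue recursion of Lindley (1952) with a comparison in the spirit of the correlation gap (Agrawal et al., 2010).

## 3 Problem Setup

Fix $n$, $H$, and finite action sets $\mathcal A_i$ with at least two elements each. Write $\mathcal A=\prod_i\mathcal A_i$ and $h_t=H-t$. The certifier knows these objects and the reference actions. It does not know the transitions, the rewards, or the number of states.

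**Definition 1** (Game, units, and gaps). A game has finite state layers $\mathcal S_0,\dots,\mathcal S_{H-1}$, an initial law, transitions $P_t$, and rewards $r_t\in[0,1]$. The reference policy is deterministic, and we call its action $0$ in every coordinate. For an action prefix $b$, let $Q_t(s,b)\in[0,h_t]$ be the value of playing $b$ and then following the reference. Put $V_t(s)=Q_t(s,\varnothing)$ and $V_H=0$. A *unit* is $u=(t,s,b)$ with $|b|<n$, and it belongs to agent $i=|b|+1$. Its gaps and worst swing are
$$\Delta(u,a)=Q_t(s,b)-Q_t(s,ba),\qquad W(u)=\max_{a\in\mathcal A_i}\Delta(u,a).$$
Since $\Delta(u,0)=0$, we have $W(u)\ge0$.

**Definition 2** (Controller and gate). At $u$, the controller plays a representative $\psi(u)$ with probability $1-g(u)$. Otherwise it *fails* and draws from a fallback law $f(u)$. Put $W_{\rm fb}(u)=\mathbb E_{a\sim f(u)}[\Delta(u,a)]_+$. The gate is fixed and known. It is either *deferring*, meaning $\psi\equiv0$, or *$\eta$-tolerant*, meaning $\Delta(u,\psi(u))\le\eta$ for a given $\eta\ge0$. We set $\eta=0$ for the deferring gate. An *instance* is a game together with a controller.

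Let $d_t$ be the controller's state law, so that $\bar\mu(t,s,b)=d_t(s)\mathbb P(b\mid t,s)$. States, prefixes, and joint actions of positive probability are called *visited*, *reached*, and *played*, respectively. At all other units we may take $\psi=0$.

**Definition 3** (Profile). The *$k$-type* of a visited state lists, for each reached prefix $b$ with $|b|<n$:

- the probability $\mathbb P(b\mid t,s)$ and the failure probability $g$;
- the swing $W$, if $k\ge1$;
- the swing $W_{\rm fb}$, if $k=2$.

The *$k$-profile* is $p=(p_t)_{t<H}$, where $p_t$ is the law of the type under $d_t$. It is a function of $\mathcal I_k$. We write $Z_t$ for the support of $p_t$.

**Definition 4** (Optimal certificate). $\mathrm{OPT}_k(p)$ is the supremum of $L$ over all instances with the given gate and $k$-profile $p$.

Telescoping the Bellman equation gives, for any executed policy and any $0\le j\le H$,
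$$L=\sum_{t<j}\mathbb E\big[V_t(s_t)-Q_t(s_t,a_t)\big]+\mathbb E\Big[V_j(s_j)-\sum_{t\ge j}r_t\Big].\tag{2}$$
Moreover, $V_t(s_t)-Q_t(s_t,a_t)$ is the sum of the $n$ coordinate gaps incurred at step $t$. Taking $j=H$ recovers the bounds of ITV:
$$L\le H\wedge(S_\eta+C_k),\qquad S_\eta=\eta\sum_u\bar\mu(u)(1-g(u)).\tag{3}$$

## 4 Suboptimality of Additive Certificates

**Proposition 1** (Vacuous certificates for a lossless profile). *For $n=3$ and every $H$, there is a deferring instance with*
$$C_1=C_2=\tfrac12H(H+1),\qquad \mathrm{OPT}_1=\mathrm{OPT}_2=0.$$

*Proof.* Use binary actions, an initial live state, and a dead absorbing state with zero reward. In the live state, the joint actions $000$ and $110$ earn 1 and stay live. All others earn 0 and lead to the dead state. Agents 1 and 2 always fail and play 1. Agent 3 never fails. Thus $L=0$.

The reached prefixes $\varnothing,1,11$ have values $h_t,0,h_t$ and worst swings $h_t,0,h_t$. The first two fallback swings are $h_t$ and $0$. Hence $C_1=C_2=\sum_th_t$.

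In any instance with this 1-profile, the third agent's swing forces $Q_t(s,11)=h_t$. That agent plays $0$, so $Q_t(s_t,a_t)=h_t\ge V_t(s_t)$. Identity (2) gives $L\le0$. $\square$

The argument is unaffected by revealing state names. For $H\ge2$ it shows that $C_2>R_{\max}$ is possible. For $H=1$ it has $C_1=C_2\le R_{\max}$. The attainment claims in Theorem 2(b) and Proposition 5 of ITV therefore do not extend to all realizable profiles, even when the cap is inactive.

**Proposition 2** (Sharp order of the slack at level 0). *Over deferring instances whose fallbacks never play the reference action and which have $\mathrm{OPT}_0>0$,*
$$\frac{n+\sqrt{nH}}4\ \le\ \sup\frac{H\wedge C_0}{\mathrm{OPT}_0}\ \le\ 2n+\sqrt{2nH}.$$

*Proof.* See Appendix A.6, which uses the formulas of Section 7. $\square$

## 5 Value-Indexed Carrier

An adversary constructing a game can promise a reference value $x$ at a unit and then distribute promises over the available actions. The profile constrains each such choice locally. We fix $k$ and $p$ and describe these constraints.

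**Definition 5** (Moves). Let $G=\mathbb R$ and $G_t=G\cap[0,h_t]$. Take $z\in Z_t$, a prefix $b$ listed in $z$, and $x\in G_t$. Let $i=|b|+1$, and read $g,W,W_{\rm fb}$ from the entry of $z$ at $b$. A *move* at $(t,z,b,x)$ is a triple $(q,\psi,f)$, where $q\in G_t^{\mathcal A_i}$ has $q_0=x$, $\psi\in\mathcal A_i$, and $f$ is a law on $\mathcal A_i$. Its action law is $\pi(a)=(1-g)\mathbf 1\{a=\psi\}+gf(a)$. It must satisfy:

1. $\psi=0$ for the deferring gate, or $x-q_\psi\le\eta$ for the tolerant gate;
2. if $i<n$, then $\pi$ is the conditional law of the next coordinate recorded in $z$;
3. if $k\ge1$, then $\max_a(x-q_a)=W$;
4. if $k=2$, then $\sum_af(a)[x-q_a]_+=W_{\rm fb}$.

These are the *exact rules*. We use two variants.

- The *conservative rules* replace equality by $\le$ in conditions 3 and 4.
- The *$K$-rules*, for an integer $K\ge1$, take $G=\frac1K\mathbb Z$ and replace $\eta$ by $\lceil K\eta\rceil/K$. Condition 3 becomes $K\max_a(x-q_a)\in\{\lfloor KW\rfloor,\lceil KW\rceil\}$. Condition 4 is required only up to an error of at most $1/K$.

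**Definition 6** (Marked instance). Given a rule system, a *marked instance* $M$ is a game and controller with a mark $z\in Z_t$ on each visited state $s\in\mathcal S_t$. At every reached prefix $b$, the failure probability agrees with the mark, and $\big((Q_t(s,ba))_a,\psi,f\big)$ is a move at $(t,z,b,Q_t(s,b))$. Played joint actions have rewards in $G$. We write $p^M$ for the per-time laws of the marks.

Under the exact rules the mark of a state is its type. The marked instances with $p^M=p$ are then exactly the instances with profile $p$.

Assign a real price $\lambda_t(z)$ to each $z\in Z_t$. Starting from $\varphi_H(0)=0$, define for $x\in G_t$
$$\begin{aligned}
\Phi_{t,z,b}(x)&=\sup_{r,X}\big\{-r+\mathbb E\varphi_{t+1}(X):\ r+\mathbb EX=x\big\}, &&|b|=n,\\
\Phi_{t,z,b}(x)&=\sup_{\text{moves at }(t,z,b,x)}\ \sum_{a:\,\pi(a)>0}\pi(a)\,\Phi_{t,z,ba}(q_a), &&|b|<n,\\
\varphi_t(x)&=\max_{z\in Z_t}\big\{\Phi_{t,z,\varnothing}(x)-\lambda_t(z)\big\}.
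\end{aligned}\tag{4}$$
In the first line, $r\in G\cap[0,1]$, and $X$ is a random variable taking at most two values in $G_{t+1}$. An empty supremum is $-\infty$. Finally, set
$$D(\lambda)=\sup_{x\in G_0}\{x+\varphi_0(x)\},\qquad \Gamma=\inf_\lambda\big\{\langle\lambda,p\rangle+D(\lambda)\big\},\tag{5}$$
where $\langle\lambda,p\rangle=\sum_{t,z}\lambda_t(z)p_t(z)$. We write $\Gamma_k$, $\Gamma_k^+$, and $\Gamma_{k,K}$ for this value under the exact, conservative, and $K$-rules, respectively.

**Theorem 1** (Exact carrier). *Under each rule system, if some marked instance has $p^M=p$, then*
$$\Gamma=\max\{L(M):M\text{ is marked and }p^M=p\}.$$
*The maximum is attained with at most $\big(2+\sum_t|Z_t|\big)\big(2+(2|\mathcal A|)^{H-1}\big)$ states per layer.*

*Proof.* Appendix A.1 shows that $D(\lambda)$ is the supremum of $L(M)-\langle\lambda,p^M\rangle$ over marked instances. It then removes the prices by a minimax argument. $\square$

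## 6 Exact Information Characterization

The main theorem has three parts: validity, attainment for the observed profile, and computation.

**Theorem 2** (Exact information characterization). *Fix the deferring gate or any tolerance $\eta\ge0$. For every instance and every $k\in\{0,1,2\}$, the following hold.*

(a) **Validity chain.**
$$L\le\Gamma_2\le\Gamma_1\le\Gamma_0,\qquad \Gamma_k\le H\wedge(S_\eta+C_k).$$
*In particular, $\Gamma_k\le R_{\max}\wedge C_k$ when $\eta=0$.*

(b) **Optimality for every profile.** *Some finite instance with the same gate and the same $k$-profile has loss exactly $\Gamma_k$. Hence $\mathrm{OPT}_k=\Gamma_k$.*

(c) **Linear programs.** *Let $A=\max_i|\mathcal A_i|$. For rational data, $\Gamma_{k,K}$ is the value of a linear program that can be constructed in time polynomial in the input length and $(HK+1)^A$. It satisfies*
$$\Gamma_{k,K}\ge\Gamma_k\ \text{ for every }K,\qquad \lim_{K\to\infty}\Gamma_{k,K}=\Gamma_k.$$
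*It is the exact loss of an instance that reproduces the profile, except that each swing and the tolerance may change by at most $1/K$. If $k\le1$, and $\eta$ and all recorded swings are multiples of $1/K$, then $\Gamma_{k,K}=\Gamma_k$.*

*Proof.* Theorem 1 under the exact rules gives $L\le\Gamma_k$ and part (b). An instance attaining $\Gamma_{k+1}$ has the observed $k$-profile, so $\Gamma_{k+1}\le\Gamma_k$. The right side of (3) depends only on the $k$-profile. Applying (3) to an instance attaining $\Gamma_k$ therefore completes (a). Part (c) is proved in Appendix A.3, using the loss-preserving rounding of Appendix A.2. $\square$

## 7 Closed-Form Operational Certificates

At level 0 with the deferring gate, the optimization reduces to sorting. Let $b_0=0^{n-1}$, and define
$$\beta(z)=1-\mathbb P(b_0\mid z)\big(1-g(z,b_0)\big),$$
with $\beta(z)=1$ if $b_0$ is not reached. This is the largest probability of a non-reference joint action that is compatible with $z$. For $m\in[0,1]$, put
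$$T_t(m)=\min\Big\{\sum_zw_z(1-\beta(z)):\ 0\le w_z\le p_t(z),\ \sum_zw_z=m\Big\}.$$
The minimum is obtained by filling types in decreasing order of $\beta$. Thus $T_t$ is nondecreasing and 1-Lipschitz.

**Theorem 3** (Closed form at level 0). *For the deferring gate, let $m_0=1$ and $m_{t+1}=T_t(m_t)$. Then*
$$\Gamma_0=\sum_{t=1}^H(1-m_t).$$
*If the adversary must also preserve the names and masses of the visited states, the worst-case loss is still at least $\Gamma_0-\sum_{t=1}^{H-1}h_t\max_sd_t(s)$.*

*Proof.* The adversary sends trajectories that have not yet deviated to the states where deviation is most likely. Appendix A.4 proves that this is feasible and optimal. $\square$

Outside tabular models, one usually records upper bounds on the swings. Let $p$ be the profile formed from these bounds, and compute $C_k$ from them as well. By Theorem 1, the optimal certificate is then $\Gamma_k^+$. It can be approximated using one-step quantities alone.

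For $z\in Z_t$, define
$$c_t(z)=\max\ \mathbb E\Big[h_t\wedge\sum_{i=1}^n\delta(a_{<i},a_i)\Big],\qquad c_t=\sum_zp_t(z)c_t(z).\tag{6}$$
The maximum is over representatives, fallback laws, and numbers $\delta(b,a)\in[0,h_t]$ with $\delta(b,0)=0$. They must satisfy conservative conditions 1–4 with $\delta(b,a)$ in place of $x-q_a$. The expectation is under the resulting joint-action law.

For the deferring gate, $c_t(z)=\beta(z)h_t$ at level 0. At level 1,
$$c_t(z)=\mathbb E\Big[h_t\wedge\sum_i\kappa_iW(z,a_{<i})\Big],$$
where $\kappa_i=\mathbf 1\{a_i\ne0\}$ for $i<n$ and $\kappa_n$ is the last agent's failure indicator. Both expressions follow by making every gap as large as allowed.

**Theorem 4** (Factor-two formula for conservative swings). *For every gate and every $k$, the certificate*
$$B_k=\min_{0\le j\le H}\Big\{\sum_{t<j}c_t+H-j\Big\}$$
*satisfies $\Gamma_k^+\le B_k\le2\Gamma_k^+$ and $B_k\le H\wedge(S_\eta+C_k)$. The constant 2 cannot be reduced for this formula.*

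*Proof.* Validity follows from (2). The lower bound uses a game in which lost value accumulates like work in a queue. See Appendix A.5. $\square$

The next result explains why we give no efficiently evaluable exact formula at levels 1 and 2, or for named states.

**Proposition 3** (Computational limits). *The following hold for one agent, two actions, the deferring gate, and rational inputs written in binary.*

(a) *Computing $\Gamma_1$ or $\Gamma_2$ exactly is #P-hard under polynomial-time Turing reductions.*

(b) *If the names and masses of visited states must be preserved, computing the worst-case loss is NP-hard already at level 0 with $H=2$.*

*Proof.* See Appendix A.7. $\square$

## 8 Discussion, Limitations, and Deployment Scope

No valid function of the profile can improve on $\Gamma_k$. The source of the improvement over (1) is that all swings must be differences of one bounded value function. As in ITV, no independence among advisors is needed.

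The results concern population profiles and deterministic references. We do not treat estimation of a profile from samples. The exact rules should be used only with exact swings, because they infer a lower bound on value from a large swing. With estimated upper bounds, the appropriate certificates are $\Gamma_k^+$ and $B_k$. The linear programs are exponential in the number of actions per agent. Their $1/K$ guarantee concerns the perturbation of the profile, and we claim no rate for $\Gamma_{k,K}-\Gamma_k$. Finally, a certifier that uses state names and masses can sometimes do better. Theorem 3 bounds that advantage at level 0, and we have not characterized it at the other levels.

## A Proofs and Additional Details

### A.1 Carrier

Call an instance *small* if it has at most $2+(2|\mathcal A|)^{H-1}$ states per layer.

We will use two absorbing *sinks*, with per-step rewards 1 and 0. They let us give an unplayed joint action any value $x\in[0,h_t]$: pay $x/h_t$, then move to the rewarding sink with probability $x/h_t$ and to the other sink otherwise.

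**Lemma 1** (Priced loss). *Under each rule system, $D(\lambda)$ is the supremum of $L(M)-\langle\lambda,p^M\rangle$ over marked instances. The supremum is unchanged on restricting to small instances.*

*Proof. Upper bound.* In a marked instance, let $R_t(s)$ be minus the expected sum of rewards and prices collected by the controller from $(t,s)$ onward. We show by backward induction that $R_t(s)\le\varphi_t(V_t(s))$ at visited states.

The first line of (4) is unchanged if $X$ may have any finite support. Indeed, the laws on a fixed finite set with a fixed mean form a polytope whose vertices have at most two atoms.

Let $s$ have mark $z$, and let $a$ be played there. The equation $Q_t(s,a)=r_t(s,a)+\mathbb EV_{t+1}(s')$ and the induction hypothesis give
$$-r_t(s,a)+\mathbb ER_{t+1}(s')\le\Phi_{t,z,a}(Q_t(s,a)).$$
Average over the coordinates from last to first. Each averaging step uses a move, so the second line of (4) applies. We obtain
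$$R_t(s)\le\Phi_{t,z,\varnothing}(V_t(s))-\lambda_t(z)\le\varphi_t(V_t(s)).$$
Therefore $L(M)-\langle\lambda,p^M\rangle=\mathbb E[V_0(s_0)+R_0(s_0)]\le D(\lambda)$.

*Lower bound.* All quantities in (4) are bounded above. Suppose $D(\lambda)>-\infty$, and make every choice below within $\varepsilon$ of the relevant supremum.

Choose the initial promise $x$ as in (5). At a state with promise $x$, choose its mark by the third line of (4). Choose moves along its reached prefixes by the second line. A move at $b$ gives promise $q_a$ to $ba$. If $ba$ is not reached, give all its extensions the same promise.

For each played joint action, choose $(r,X)$ by the first line. Pay $r$, and create one successor for each atom of $X$, with the corresponding promise and probability. Realize the promises of unplayed joint actions through the sinks.

This game is small. Since $q_0=x$ in every move, appending zeros to a prefix preserves its promise. Since $r+\mathbb EX=x$, backward induction shows that every promise is the true reference value. Hence we have built a marked instance. Each path involves at most $(n+1)H+1$ approximate choices, so
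$$L(M)-\langle\lambda,p^M\rangle\ge D(\lambda)-((n+1)H+1)\varepsilon.\qquad\square$$

**Lemma 2** (Compactness). *A sequence of marked instances with a bounded number of states has a subsequence along which $(p^M,L(M))$ converges to the corresponding pair of a marked instance with the same state bound. If the terms obey $K$-rules with $K\to\infty$, the limit obeys the exact rules.*

*Proof.* Pad the state sets with unvisited states. Pass to a subsequence on which the representatives, visited sets, and marks are constant, and on which the initial laws, transitions, rewards, $g$, and $f$ converge. The quantities $Q_t$, $d_t$, and $L$ are continuous in these parameters.

Anything visited or played in the limit is visited or played in all late terms. The rules are closed conditions, so they pass to the limit. The errors allowed by the $K$-rules vanish as $K\to\infty$. States that are unvisited in the limit have mass tending to zero, so the mark laws also converge. $\square$

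*Proof of Theorem 1.* Let $\mathcal K$ be the convex hull of the pairs $(p^M,L(M))$ of small marked instances. By Lemmas 1 and 2 and the hypothesis, it is a nonempty compact set in dimension $1+\sum_t|Z_t|$.

By Carathéodory's theorem, each point of $\mathcal K$ is a convex combination of at most $2+\sum_t|Z_t|$ such pairs. It is realized by the disjoint union of the corresponding instances, with the initial law selecting the component.

The minimax theorem (Sion, 1958) allows us to exchange infimum and maximum for a continuous function that is affine in each variable, when both domains are convex and the maximizing domain is compact. With Lemma 1, it gives
$$\Gamma=\inf_\lambda\max_{(p',\ell)\in\mathcal K}\{\ell+\langle\lambda,p-p'\rangle\}=\max_{(p',\ell)\in\mathcal K}\inf_\lambda\{\ell+\langle\lambda,p-p'\rangle\}.$$
The inner infimum is $\ell$ if $p'=p$ and $-\infty$ otherwise.

Lemma 1 also gives $\Gamma\ge L(M)$ for every marked instance with $p^M=p$, of any size. In particular $\Gamma>-\infty$. Thus $(p,\Gamma)\in\mathcal K$, which proves attainment and the state bound. $\square$

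### A.2 Loss-preserving rounding

**Lemma 3** (Rounding). *For every instance $M$ with profile $p$ and every $K$, there is a marked instance $M'$ under the $K$-rules with $p^{M'}=p$ and $L(M')=L(M)$.*

*Proof.* For $\xi$ uniform on $[0,1)$, put $\langle x\rangle_\xi=\lfloor Kx+\xi\rfloor/K$. This map is monotone in $x$, fixes grid points, and has mean $x$. It also satisfies
$$K\big(\langle x\rangle_\xi-\langle y\rangle_\xi\big)\in\{\lfloor K(x-y)\rfloor,\lceil K(x-y)\rceil\}.\tag{7}$$

The states of $M'$ are pairs $(s,\xi)$. Only finitely many numbers will be rounded, so $\xi$ can be replaced by its cell in a finite partition. The controller and the mark at $(s,\xi)$ are those of $s$. Initially $\xi$ is uniform and independent of $s$.

Fix $(t,s,a)$ and let $y=Q_t(s,a)-r_t(s,a)$. Define the new reward as $\langle Q_t(s,a)\rangle_\xi-\langle y\rangle_\xi$. By (7), it is a grid point in $[0,1]$. At the last step $y=0$ and no transition is needed.

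At earlier steps, let $\nu=P_t(\cdot\mid s,a)\otimes\mathrm{Unif}$. Under $\nu$, the grid-valued variable $Y=\langle V_{t+1}(s')\rangle_{\xi'}$ has mean $y$. If $y$ is a grid point, use $\nu$ as the transition law. Otherwise write $y=\theta y^++(1-\theta)y^-$, where $y^-<y<y^+$ are adjacent grid points. Then $\mathbb P(\langle y\rangle_\xi=y^+)=\theta$.

Let $\chi$ be a $[0,1]$-valued function selecting the top $\theta$ fraction of $Y$ under $\nu$, with ties split fractionally. Since $Y$ has no value in $(y^-,y^+)$, either $Y\ge y^+$ wherever $\chi>0$, or $Y\le y^-$ wherever $\chi<1$. In both cases $\mathbb E_\nu[\chi Y]\ge\theta y^+$. The constant function $\theta$ gives the smaller value $\theta y$. Hence some convex combination $\chi'$ of the two has
$$\mathbb E_\nu\chi'=\theta,\qquad \mathbb E_\nu[\chi'Y]=\theta y^+.$$
Put $\nu^+=\chi'\nu/\theta$ and $\nu^-=(1-\chi')\nu/(1-\theta)$. The mean of $Y$ under $\nu^\pm$ is $y^\pm$. Use the transition law $\nu^\pm$ when $\langle y\rangle_\xi=y^\pm$.

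Backward induction now gives $Q'_t((s,\xi),a)=\langle Q_t(s,a)\rangle_\xi$. Monotonicity and (7) then give the $K$-rules.

The action law does not depend on $\xi$, and the transitions average to $\nu$ over $\xi$. Forward induction therefore shows that the state law is $d_t\otimes\mathrm{Unif}$ at every time, so $p^{M'}=p$. Since rounding is unbiased, the expected initial value and every expected controller reward are unchanged. Hence $L(M')=L(M)$. $\square$

### A.3 Linear programs

*Proof of Theorem 2(c).* Apply Lemma 3 to an instance attaining $\Gamma_k$. Theorem 1 under the $K$-rules then gives $\Gamma_{k,K}\ge\Gamma_k$ and the asserted perturbed instance.

The sizes of these instances are bounded independently of $K$. Lemma 2 therefore gives $\limsup_K\Gamma_{k,K}\le\Gamma_k$. If $k\le1$ and the swings and tolerance lie on the grid, the $K$-rules imply the exact rules, so equality holds.

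It remains to construct the program. For fixed $x$, the first line of (4) has $O((HK+1)^3)$ options, because the reward and the two support points determine the probabilities. The second line has at most $A(HK+1)^A$ choices of $(q,\psi)$. For each choice, $f$ is handled as follows.

- If $i<n$, the law $\pi$ is fixed. We need only test linear feasibility of $f$.
- If $i=n$, the feasible laws $f$ form a simplex, possibly intersected with a slab. The vertices lie on edges of the simplex, so there are $O(A^2)$ of them. Every feasible $f$ is a convex combination of vertices supported within the support of $f$, so the vertices suffice.

Thus every entry of (4), and $D$ itself, is the maximum of an explicit finite list of expressions. These are affine in $\lambda$ and in later entries, with nonnegative coefficients on the entries.

Whether an entry equals $-\infty$ does not depend on $\lambda$. Delete such entries, and the options that use them, in one backward pass. Introduce a variable for each remaining entry and for $D$, and constrain it to be at least each of its options. For fixed $\lambda$, backward induction shows that the recursion is the least feasible solution. Minimizing $\langle\lambda,p\rangle+D$ over all variables therefore gives $\Gamma_{k,K}$. $\square$

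### A.4 Closed form at level 0

*Proof of Theorem 3. Upper bound.* Let $N_t$ be the event that the first $t$ joint actions all equal $0^n$. Given the history, a state of type $z$ plays $0^n$ with probability at least $1-\beta(z)$. The weights $w_z=\mathbb P(N_t,\ s_t\text{ has type }z)$ are feasible in the definition of $T_t(\mathbb P(N_t))$. Hence
$$\mathbb P(N_{t+1})\ge T_t(\mathbb P(N_t)),$$
and monotonicity gives $\mathbb P(N_t)\ge m_t$.

Couple the controller with the reference until their first disagreement. Their rewards at step $t$ coincide on $N_{t+1}$ and otherwise differ by at most 1. Thus $L\le\sum_{t=1}^H(1-m_t)$.

*Lower bound.* Keep the visited states and controller of the given instance, but make the last agent's fallback a nonzero action. This preserves the 0-types, and $0^n$ is now played with probability exactly $1-\beta$. We define new rewards and transitions with the same state laws $d_t$.

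Order each layer by decreasing $\beta$, and put $\tilde m_0=1$. Let $E_t$ be the shortest initial segment with $d_t(E_t)\ge\tilde m_t$, and set
$$\tilde m_{t+1}=\sum_{s\in E_t}d_t(s)(1-\beta(s))=T_t(d_t(E_t)).$$
A pair $(s,0^n)$ with $s\in E_t$ earns 1 and has next-state law $d_{t+1}(\cdot\mid E_{t+1})$. Every other pair earns 0 and has next-state law proportional to the nonnegative measure
$$d_{t+1}-\tilde m_{t+1}\,d_{t+1}(\cdot\mid E_{t+1}).$$
If $\tilde m_{t+1}=1$, the other pairs are unplayed and their transitions are arbitrary. If $\tilde m_{t+1}=0$, the rewarded pairs are unplayed. In that case send them to the rewarding sink, and give the other pairs the law $d_{t+1}$.

The controller has state laws $d_t$ and value $\sum_{t=1}^H\tilde m_t$. The reference has value $H$.

Write $\alpha_t=\max_sd_t(s)$. We have $\tilde m_1=m_1$ and $d_t(E_t)\le\tilde m_t+\alpha_t$. Since $T_t$ is nondecreasing and 1-Lipschitz,
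$$\tilde m_{t+1}\le m_{t+1}+\sum_{j=1}^t\alpha_j.$$
Summing over $t$ proves the claim for named states.

Without names, first split at most one state in each layer into two copies of the same type, so that an initial segment has mass exactly $m_t$. The profile is unchanged and $\tilde m_t=m_t$, which gives equality. $\square$

### A.5 Conservative swings

*Proof of Theorem 4. Upper bounds.* In a conservatively marked instance, the choice $\delta=[\Delta]_+$ is feasible in (6), and $V_t-Q_t\le h_t\wedge\sum_i\delta(a_{<i},a_i)$. Identity (2) gives $L\le\sum_{t<j}c_t+h_j$ for every $j$. Hence $\Gamma_k^+\le B_k$.

The choice $j=0$ gives $B_k\le H$. The choice $j=H$, after dropping the cap in (6), gives $B_k\le S_\eta+C_k$.

*Lower bound.* Fix a maximizer of (6) for each $(t,z)$, and extend $\delta$ by zero at unreached prefixes. For a prefix $b$, put $X_{t,z}(b)=h_t\wedge\sum_{i\le|b|}\delta(b_{<i},b_i)$.

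Build a game with states $(z_t,v_t)$. The marks $z_t\sim p_t$ are drawn independently, $v_0=H$, and the controller uses the chosen maximizer for $z_t$. After joint action $a$, set
$$x=[v_t-X_{t,z_t}(a)]_+,\qquad r_t=[x-h_{t+1}]_+,\qquad v_{t+1}=x\wedge h_{t+1}.$$
There are finitely many states, and $v_t\le h_t$ ensures $r_t\in[0,1]$. Backward induction gives $V_t(z,v)=v$ and $Q_t((z,v),b)=[v-X_{t,z}(b)]_+$. Each gap lies between 0 and the corresponding $\delta$. The instance is therefore conservatively marked, with mark laws $p$.

The variables $X_t=X_{t,z_t}(a_t)\in[0,h_t]$ are independent with means $c_t$. By (2), $L=\mathbb E\sum_t(v_t\wedge X_t)$. Define $Y_H=0$ and $Y_t=h_t\wedge(X_t+Y_{t+1})$. Backward induction gives $\sum_{j\ge t}(v_j\wedge X_j)=v_t\wedge Y_t$. Indeed, since $Y_{t+1}\le h_{t+1}$ and $v_t\le h_t$, the induction step is
$$(v_t\wedge X_t)+\big([v_t-X_t]_+\wedge Y_{t+1}\big)=v_t\wedge(X_t+Y_{t+1})=v_t\wedge Y_t.$$
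Thus $L=\mathbb EY_0$.

Define also $y_H=0$ and $y_t=h_t\wedge(c_t+y_{t+1})$, so that $y_0=B_k$. For $x,y\in[0,h]$ we have $h\wedge(x+y)\ge x+y-xy/h$. Suppose $\mathbb EY_{t+1}\ge y_{t+1}/2$. Independence and $y_{t+1}\le h_t$ then give
$$\mathbb EY_t\ge c_t+\Big(1-\frac{c_t}{h_t}\Big)\mathbb EY_{t+1}\ge\frac{c_t+y_{t+1}}2\ge\frac{y_t}2.$$
By induction, $\Gamma_k^+\ge\mathbb EY_0\ge B_k/2$.

*Sharpness.* Take $n=1$, $k=0$, the deferring gate, and $g=1/h_t$ at time $t$. Then $c_t=1$ and $B_0=H$. Theorem 3 gives $m_t=h_t/H$, so $\Gamma_0^+=\Gamma_0=(H+1)/2$. The ratio tends to 2. Recording the trivial swing bounds $h_t$ gives the same example at levels 1 and 2. $\square$

### A.6 Slack of the additive certificate

*Proof of Proposition 2.* Under the hypothesis, a step at a state of type $z$ contains a failure with probability exactly $\beta(z)$. It contains at most $n$ failures. Since $c_t(z)=\beta(z)h_t$, we have $C_0\le n\sum_tc_t$.

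Let $j$ attain $B_0$. Using $c_t\le h_t$,
$$\sum_tc_t\le\sum_{t<j}c_t+\tfrac12h_j(h_j+1)\le B_0+\tfrac12B_0^2.$$
The minimum of two nonnegative numbers is at most their geometric mean. With Theorem 4 and $\Gamma_0^+=\Gamma_0=\mathrm{OPT}_0$, this gives
$$H\wedge C_0\le nB_0+\big(H\wedge\tfrac n2B_0^2\big)\le\big(n+\sqrt{nH/2}\big)B_0\le\big(2n+\sqrt{2nH}\big)\Gamma_0.$$

For the lower bound we use two profiles, evaluated by Theorem 3.

In the first, failures occur only at the last step. Agent 1 fails with probability $1/n$, and each later agent fails exactly when agent 1 has deviated. Then $C_0=1$ and $\Gamma_0=1/n$, so the ratio is $n$. This suffices when $n\ge H$.

In the second, suppose $n<H$. All agents fail throughout the last $h=H\wedge\lceil\sqrt{2H/n}\rceil$ steps and never earlier. Then $C_0=nh(h+1)/2\ge H$ and $\Gamma_0=h\le3\sqrt{H/n}$. The ratio is at least $\sqrt{nH}/3$.

Finally, $\max\{n,\sqrt{nH}/3\}\ge(n+\sqrt{nH})/4$. $\square$

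### A.7 Computational limits

*Proof of Proposition 3(a).* Given positive integers $a_1,\dots,a_\ell$ and an integer $c$ in binary, it is #P-hard to count the subsets with sum at most $c$ (see Dyer & Frieze, 1988). Let $\sigma=\sum_ja_j$ and $w_j=a_j/\sigma$, and assume $0\le c<\sigma$.

For $\tau\in[0,1]$, take $H=\ell+3$ and the following profile, with one type at each time.

| Time | $0$ | $1\le t\le\ell$ | $\ell+1$ | $\ell+2$ |
|---|---|---|---|---|
| $g$ | $1$ | $1/2$ | $1$ | $0$ |
| $W=W_{\rm fb}$ | $\ell+2$ | $w_t$ | $0$ | $1-\tau$ |

Let $Y=\sum_jF_jw_j$ for independent fair bits $F_j$. We claim that
$$\Gamma_1=\Gamma_2=\ell+2+\mathbb E[Y\wedge\tau].\tag{8}$$

In any instance with this 1-profile, the failure bits at times $1,\dots,\ell$ can be drawn before the episode. Condition on them. The resulting policy visits only states that the controller visits, so (2) bounds its loss by $\ell+2+Y$. Its final reward is $V_{H-1}(s)\ge W=1-\tau$, so its loss is also at most $H-1+\tau=\ell+2+\tau$. Averaging over the bits proves the upper bound in (8).

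For attainment, let the fallback always be action 1. Let the state be its own reference value $v$, initially $H$. All played actions before the last step earn zero, and they move as follows.

- At time 0, action 1 leads to $v=1$.
- At times $1\le t\le\ell$, actions 0 and 1 lead to $v$ and $v-w_t$, respectively.
- At time $\ell+1$, action 1 leads to $\max\{v,1-\tau\}$.

At the last step, actions 0 and 1 pay $v$ and $v-(1-\tau)$. The unplayed reference actions at times $0$ and $\ell+1$ receive value $v$ through the sinks. This instance has the stated 2-profile. The reference value is $H$ and the controller value is $1-\mathbb E[Y\wedge\tau]$, which proves (8).

The values of (8) at $\tau=(c+1)/\sigma$ and $\tau=c/\sigma$ differ by $\mathbb P(\sigma Y>c)/\sigma$. Two evaluations therefore determine the count. $\square$

*Proof of Proposition 3(b).* Deciding whether positive integers $a_1,\dots,a_\ell$ can be split into two sets of equal sum is NP-complete (Karp, 1972). Take one initial state with $g=1/2$. Give the second layer states of masses $d(j)=a_j/\sigma$, all with $g=0$.

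The next-state law $\nu$ after the reference action satisfies $\nu\le2d$. The expected rewards of the two policies differ by at most $1/2$ at the first step. At the second step they differ by at most $\max_E(\nu(E)-d(E))$. Hence
$$L\le\tfrac12+\max_E\min\{d(E),1-d(E)\}.$$

To attain this bound, choose a maximizing set $E$ with $d(E)\ge1/2$. Let the reference action pay 1 and have next-state law $\nu=d(\cdot\mid E)$. Let the fallback pay 0 and have next-state law $2d-\nu$. At the second step, pay 1 on $E$ and 0 elsewhere. The loss is $\frac12+1-d(E)$.

The worst-case loss therefore equals 1 exactly when an equal partition exists. $\square$
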